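\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\EL}{\mathcal{EL}_{\bot}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Lab}{\mathcal{L}}
\newcommand{\AS}{\mathcal{AS}}
\newcommand{\lev}{\mathit{level}}
\newcommand{\kb}[1]{\langle \cT,#1\rangle}

\begin{document}
\mainmatter
\title{Adapting Consistent Cases in $\EL$: Corrected Definitions and a
Short Proof of Syntax Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Adapting Consistent Cases in $\EL$}
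\institute{}
\maketitle

\begin{abstract}
Case adaptation can be treated as the revision of a knowledge base. Chang,
Sattler and Gu gave such an algorithm for the description logic $\EL$, and
their main theorem says that equivalent inputs yield equivalent solutions.
Read literally, the theorem has counterexamples. It needs the retrieved case
to be consistent with the domain knowledge, as their key lemma already
assumes, and four points in the definitions need correction. With this
hypothesis and these corrections, we give a short, self-contained proof. It
uses the classical argument for the uniqueness of cores: the graphs built from
equivalent inputs map homomorphically into each other, and pruning forces
these maps to be invertible. The proof works for every value of the depth
parameter, so the original lower bound on that parameter can be dropped.
\end{abstract}

\section{Introduction}

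Description logics (DLs) give case-based reasoning a language for both stored
cases and domain knowledge. When a retrieved solution conflicts with a new
problem, it has to be adapted. Lieber~\cite{lieber} proposed to treat this step
as belief revision in the sense of~\cite{agm}, and Cojan and
Lieber~\cite{cojan} carried the idea over to the DL $\mathcal{ALC}$. One
requirement inherited from revision is \emph{syntax independence}: rewriting
the input into an equivalent form should not change the meaning of the output.

Chang, Sattler and Gu~\cite{csg} designed an adaptation algorithm for $\EL$
with this requirement in mind. It expands the retrieved case into a graph whose
depth is controlled by a parameter $k$, prunes redundant branches, removes
conflicting assertions, and turns the rest into an ABox. Their main result,
Theorem~2 of~\cite{csg}, asserts syntax independence when $k$ is at least the
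role depth of the inputs. The difficult step is to show that equivalent
knowledge bases give the same graph up to the names of variables.

In this paper we prove that step from two observations. Firstly, the unbounded
expansions of equivalent knowledge bases map homomorphically into each other.
Such a map cannot move a node further from the named individuals, so the same
holds for the bounded expansions. Secondly, every homomorphism of a pruned
graph into itself has a power equal to the identity. The method, universal
models followed by cores, comes from graph theory and data
exchange~\cite{hell,fkmp,fkp}. Our contribution is to show that it applies to
this algorithm, and we prove every fact about it that we use.

The statement printed in~\cite{csg} cannot be proved verbatim, because it is
false. We assume that the retrieved case is consistent, and we make four
corrections to the definitions. Three of them concern wording. The other
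changes the redundancy test, and it has no effect when the role assertions of
the case form a forest. For each of these five points we give an example in
which the conclusion fails without it. Subject to them, we obtain the whole
conclusion of the theorem, for arbitrary TBoxes and every $k\geq 0$.

\section{The Description Logic $\EL$}

\emph{Concepts} are formed from concept names, $\top$ and $\bot$ by the
constructors $C\sqcap D$ and $\exists r.C$, where $r$ is a role name. A
\emph{TBox} $\cT$ is a finite set of inclusions $C\sqsubseteq D$. An
\emph{ABox} $\cA$ is a finite set of assertions $C(a)$ and $r(a,b)$ about
individual names. Together they form a \emph{knowledge base} (KB)
$\cK=\kb{\cA}$.

An interpretation $\cI$ assigns subsets of a non-empty domain $\Delta^\cI$ to
concept names, binary relations to role names, and elements to individual
names. It reads $\top$, $\bot$ and $\sqcap$ as the domain, the empty set and
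intersection, and $\exists r.C$ as the set of elements with an $r$-successor in
$C^\cI$. Models, consistency and entailment ($\models$) are defined as usual.
We write $\cK_1\equiv\cK_2$ if two KBs have the same models.

We also use sets of assertions in which \emph{variables} may take the place of
individual names. An interpretation \emph{satisfies} such a set if some
assignment of domain elements to the variables makes all its assertions true.
The set is \emph{consistent} w.r.t.\ $\cT$ if some model of $\cT$ satisfies it.
A \emph{homomorphism} $h:\cG\to\cG'$ between two such sets is a substitution of
variables or individual names for variables with $h(\cG)\subseteq\cG'$. It
leaves individual names fixed.

Induction on $C$ gives the following preservation property.
\begin{description}
\item[(P)] Let $S\subseteq\Delta^{\cI}$ be closed under role successors, and
let $f:S\to\Delta^{\cI'}$ preserve concept names and roles. If
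$d\in S\cap C^{\cI}$, then $f(d)\in C^{\cI'}$.
\end{description}
In particular, taking a disjoint union of interpretations does not change which
concepts an element belongs to. Hence a disjoint union of models of $\cT$ is a
model of $\cT$.

\section{Formalization of Adaptation}

Following~\cite{csg}, an \emph{adaptation setting} $\AS=(\cT,\cA,\cN)$ consists
of a TBox of domain knowledge, an ABox $\cA$ for the retrieved case, and an
ABox $\cN$ for the new problem. The formal requirements on the solutions
$\cA''$ produced by an algorithm are these.
\begin{description}
\item[(R1)] $\kb{\cA''}\models\cN$.
\item[(R2)] If $\kb{\cA\cup\cN}$ is consistent, then $\cA''=\cA\cup\cN$.
\item[(R3)] If $\kb{\cN}$ is consistent, so is $\kb{\cA''}$.
\item[(R4)] Replacing $\cA$ and $\cN$ by ABoxes equivalent to them w.r.t.\
$\cT$ gives the same solutions, up to equivalence w.r.t.\ $\cT$.
\end{description}
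A fifth requirement, minimal change, is left informal in~\cite{csg}, and we
make no claim about it.

\section{The Existing Approach to Syntax Independence}

The proof of \textbf{R4} in~\cite{csg} compares two graphs through the
assertions they entail. It first shows that the expanded graph has the same
consequences as the KB up to role depth $k$ (Lemma~1 there). It then carries
this property through the later steps of the construction (Proposition~1).
Finally, it encodes subtrees as concepts, transfers the concepts between the
two KBs, and matches successors level by level (Lemma~2).

The last stage has two gaps. The encoded concepts can have depth $k+1$, which
the first stage does not cover. Also, the one-to-one matching of successors is
asserted without an argument, and Example~\ref{ex:tree} below shows that it
need not exist under the printed definitions.

Our proof compares the graphs directly. It needs no description of their
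consequences, no encoding of subtrees as concepts, and no inductive
construction of a matching. Any homomorphism between the two pruned graphs
turns out to be the required bijection.

\section{Our Approach to Syntax Independence}

We describe the algorithm of~\cite{csg} in corrected form, state the results,
and then justify the corrections by examples. The proofs are in the appendix.

\subsection{Notions and Operations on Revision Graphs}

We identify a \emph{revision graph} $\cG$ for $\cK=\kb{\cA}$ with its set of
assertions. Its \emph{nodes} are the individual names of $\cA$ and the
variables of $\cG$. The \emph{label} of a node is
$\Lab(x)=\{C\mid C(x)\in\cG\}$.

The variables form trees attached to the individual names. Each variable $y$
has exactly one incoming assertion $r(x,y)$, and no role assertion leads from a
variable to an individual name. We call $x$ the \emph{parent} of the variable
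$y$; \emph{child} and \emph{descendant} refer to this relation. Individual
names have level $0$, and the level of a variable is one more than that of its
parent.

The \emph{branch} $\cB_y$ of a variable $y$ consists of all assertions that
mention $y$ or a descendant of $y$. It is \emph{redundant} if there is a
homomorphism $\cB_y\to\cG\setminus\cB_y$ that fixes the parent of $y$. We write
$\cG^\flat$ for the result of deleting from $\cG$ every assertion $C(x)$ in
which $C$ is not a concept name.

\medskip\noindent\textbf{Procedure} B-MW$(\cK,k)$.
\begin{enumerate}
\item \emph{Expand.} Start with $\cG=\cA$. Apply the following rules to the
nodes for as long as one of them adds an assertion.
\begin{description}
\item[GCI$_I$-rule:] If $x$ is an individual name, $C\sqsubseteq D\in\cT$ and
$\cK\models C(x)$, add $D(x)$.
\item[GCI$_V$-rule:] If $x$ is a variable, $C\sqsubseteq D\in\cT$ and
$\kb{\{E(x)\mid E\in\Lab(x)\}}\models C(x)$, add $D(x)$.
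\item[$\sqcap$-rule:] If $C\sqcap D\in\Lab(x)$, add $C(x)$ and $D(x)$.
\item[$\exists$-rule:] If $\exists r.C\in\Lab(x)$, $\lev(x)\leq k$, and there
is no $z$ with $r(x,z),C(z)\in\cG$, add $r(x,y)$ and $C(y)$ for a fresh
variable $y$.
\end{description}
\item \emph{Flatten.} Replace $\cG$ by $\cG^\flat$.
\item \emph{Prune.} Delete redundant branches, one at a time, until none is
left. Return $\cG$.
\end{enumerate}
The procedure terminates: labels consist of subconcepts of $\cK$, each member
of a label produces at most one child, and levels are at most $k+1$.

For a subset $\cH$ of a revision graph, let $\cH^\circ$ consist of the
assertions of $\cH$ whose variables can all be reached from individual names
along role assertions of $\cH$.

\medskip\noindent\textbf{Procedure} Rolling$(\cH,\cT)$. Start with $\cH^\circ$,
and repeat the following steps until no variable is left. Return the resulting
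ABox.
\begin{enumerate}
\item Choose a childless variable $y$, with incoming assertion $r(x,y)$. Let
$C_y$ be the conjunction of its current label ($\top$ if the label is empty).
\item Delete the assertions that mention $y$. Add $(\exists r.C_y)(x)$, unless
it follows from $\cT$ and the current concept assertions about $x$.
\end{enumerate}

Both procedures leave choices open. All our statements hold however these
choices are made. The central one is the following.

\begin{proposition}\label{prop:iso}
Let $\cK_1=\kb{\cA_1}$ and $\cK_2=\kb{\cA_2}$ be consistent, equivalent KBs
with the same individual names. Let $k\geq0$, and let $\cG_i$ be returned by
\textup{B-MW}$(\cK_i,k)$. Then $\sigma(\cG_1)=\cG_2$ for a bijective renaming
$\sigma$ of variables.
\end{proposition}

\subsection{The Revision Algorithm}

Fix $\cT$. A \emph{justification} for $(\cG,\cN)$ is an inclusion-minimal set
$\cJ\subseteq\cG$ such that $\cJ\cup\cN$ is inconsistent w.r.t.\ $\cT$. A
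\emph{repair} is a subset of the union of all justifications that meets each
justification in exactly one assertion.

\medskip\noindent\textbf{Algorithm} Adaptation$(\AS,k)$, where
$\AS=(\cT,\cA,\cN)$.
\begin{enumerate}
\item If $\kb{\cA\cup\cN}$ is consistent, return the single pair
$(\cA\cup\cN,\emptyset)$.
\item Otherwise compute $\cG=\text{B-MW}(\kb{\cA},k)$. For each repair $\cR$
for $(\cG,\cN)$, return the pair
$(\text{Rolling}(\cG\setminus\cR,\cT)\cup\cN,\ \cR)$.
\end{enumerate}

Our definitions correct those printed in~\cite{csg} at four points.
\begin{description}
\item[(C1)] The $\exists$-rule looks for an existing successor along the role
$r$. The printed rule accepts a successor along any role.
\item[(C2)] A branch to be deleted contains a variable and everything below it.
The printed definition allows any subgraph that is a tree. (Deleting several
whole branches with a common root at once, which it also allows, is a sequence
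of our pruning steps.)
\item[(C3)] A redundant branch may map anywhere into the rest of the graph. The
printed definition requires it to map into a tree.
\item[(C4)] A repair contains only assertions that occur in justifications.
This follows from the minimality asked for in Section~4.2 of~\cite{csg}, but it
is missing from the formal definition.
\end{description}
Correction \textbf{C3} is the substantive one. If the role assertions of $\cA$
form a forest of rooted trees, so do those of $\cG$. The image of a branch is
then automatically a tree, and \textbf{C3} changes nothing.

The next three theorems concern the corrected algorithm and are numbered as
in~\cite{csg}. Theorem~\ref{thm:main} is the main one. The other two are
included for completeness, with essentially their original proofs.

\begin{theorem}\label{thm:basic}
If $(\cA'',\cR)$ is returned by \textup{Adaptation}$(\AS,k)$, then $\cA''$
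satisfies \textbf{R1}--\textbf{R3}.
\end{theorem}

\begin{theorem}\label{thm:main}
Let $\AS_i=(\cT,\cA_i,\cN_i)$ for $i=1,2$, and let $k\geq0$. Suppose that
$\kb{\cA_1}$ is consistent, $\kb{\cA_1}\equiv\kb{\cA_2}$ and
$\kb{\cN_1}\equiv\kb{\cN_2}$. Fix any run of \textup{Adaptation}$(\AS_i,k)$ for
each $i$. Then for every pair $(\cA_1'',\cR_1)$ returned by the first run, the
second returns a pair $(\cA_2'',\cR_2)$ such that
$\kb{\cA_1''}\equiv\kb{\cA_2''}$ and $\cR_2=\sigma(\cR_1)$ for a renaming
$\sigma$ of variables.
\end{theorem}

\begin{theorem}\label{thm:time}
For each fixed $k$ there is a polynomial $p$ such that
\textup{Adaptation}$(\AS,k)$ can be carried out in time $2^{p(n)}$, where $n$
is the size of $\AS$.
\end{theorem}

\subsection{Examples}

Each example gives up one correction, or the consistency hypothesis, and keeps
everything else. Unless stated otherwise, $\cT=\{A\sqcap E\sqsubseteq\bot\}$,
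$\cN_1=\cN_2=\{E(a)\}$ and $k=2$, so the depth condition of~\cite{csg} holds.
In every example $\kb{\cA_1}\equiv\kb{\cA_2}$, and the only justification is
$\{A(a)\}$.

\begin{example}[without C1]
Let
\begin{align*}
\cA_1&=\{A(a),\ (\exists r.(B\sqcap\top))(a),\ (\exists s.(B\sqcap B))(a)\},\\
\cA_2&=\{A(a),\ (\exists r.B)(a),\ (\exists s.B)(a)\}.
\end{align*}
For $\cA_1$ two children of $a$ are created. For $\cA_2$ the first child blocks
the second. The first solution therefore entails both $(\exists r.B)(a)$ and
$(\exists s.B)(a)$, while the second entails only one of them. \qed
\end{example}

\begin{example}[without C2]
Let
\[
\cA_1=\cA_2=\{A(a),\ (\exists r.\exists s.B)(a),\ (\exists r.\exists t.B)(a)\}.
\]
After flattening, both children of $a$ have empty labels. Each $r$-edge, taken
alone as a branch, is then redundant because of the other. Deleting one of them
disconnects the node below it, so two runs can return inequivalent solutions.
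\qed
\end{example}

\begin{example}[without C3]\label{ex:tree}
Let $\cA_2=\{A(a),r(a,a)\}$ and
$\cA_1=\cA_2\cup\{(\exists r.\exists r.A)(a)\}$. The second graph is $\cA_2$,
and the first is $\cA_2\cup\{r(a,x),r(x,y),A(y)\}$. The branch $\cB_x$ maps
onto the loop at $a$, but a loop is not a tree, so the branch survives. The
solutions are
\[
\{r(a,a),\ (\exists r.\exists r.A)(a),\ E(a)\}
\quad\text{and}\quad\{r(a,a),\ E(a)\}.
\]
Only the second has a model in which $A$ is empty. \qed
\end{example}

\begin{example}[without C4]
Add $\top\sqsubseteq B$ to $\cT$, and let $\cA_1=\{A(a),B(b)\}$ and
$\cA_2=\{A(a)\}$. Then $\cR_1=\{A(a),B(b)\}$ counts as a repair. The second
graph does not mention $b$, so none of its repairs has the form
$\sigma(\cR_1)$. \qed
\end{example}

\begin{example}[without consistency]
Let $\cA_2=\{A(a),E(a)\}$ and $\cA_1=\cA_2\cup\{B(a)\}$. Neither KB has a
model. Expansion adds $\bot(a)$, and flattening removes it again. The solutions
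are $\{B(a),E(a)\}$ and $\{E(a)\}$, which are not equivalent. \qed
\end{example}

\section{Discussion and Related Work}

The algorithm, the three theorems in their original form, and the plan of
deducing syntax independence from an isomorphism of graphs are due to Chang,
Sattler and Gu~\cite{csg}. They also present their method as ABox revision
in~\cite{csgdl}. Our remarks on wording and numbering refer only to~\cite{csg}.

The tools in our proof are well known. Lemma~\ref{lem:model} below is the
universality of the chase~\cite{fkmp}, proved for the particular rules of B-MW.
The passage from homomorphisms in both directions to an isomorphism, by way of
an idempotent power, is the usual argument for finite cores; see Hell and
Ne\v{s}et\v{r}il~\cite{hell}. Fagin, Kolaitis and Popa~\cite{fkp} used cores to
single out a canonical universal solution in data exchange. For a single
$\mathcal{EL}$ concept without a TBox, the analogue of
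Proposition~\ref{prop:iso} is the uniqueness of reduced
forms~\cite{kuesters}.

The closest later result that we know is due to Oudshoorn, Ortiz and
\v{S}imkus~\cite{oos}. For a consistent normalised Horn-$\mathcal{ALCHIQ}$ KB,
they construct a canonical model, prove that it and its finite approximations
are cores, and show that it is the unique universal core model. Their result
covers a richer logic, but concerns a different construction. Here the graph is
cut off before it is pruned, so no theory of infinite cores is needed. Another
route to syntax independence is to define the result semantically, as in work
on optimal repairs~\cite{bkkn} and on contractions based on them~\cite{bw}.

Theorems~\ref{thm:basic} and~\ref{thm:main}, like their originals, speak only
about pairs that are returned. There may be none: if the justifications are the
three two-element subsets of a three-element set, no set meets each exactly
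once. One can instead define repairs as the inclusion-minimal sets that meet
every justification. These exist whenever $\kb{\cN}$ is consistent, and all our
proofs apply to this variant unchanged.

\section{Conclusion}

For consistent cases and with corrections \textbf{C1}--\textbf{C4}, the
adaptation algorithm of~\cite{csg} is syntax-independent at every depth. The
reason is that its revision graph is the core of a truncated universal model.
This core is determined by the models of the KB, its individual names and $k$.

\section*{Appendix. Proofs of the Proposition and Theorems}

Proposition~\ref{prop:iso} rests on two lemmas, one on expansion and one on
pruning.

Let $\cK=\kb{\cA}$ be consistent, with $\cA\neq\emptyset$, and let $\cX$ be the
graph after Step~1 of B-MW$(\cK,k)$. Resume the expansion with the bounds
$k+1,k+2,\dots$ in turn, and let $\cU$ be the union of the resulting graphs.
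Thus $\cU$ is closed under the four rules with no bound on levels. The first
three rules depend only on $\cK$ and the label of the node concerned, and the
$\exists$-rule changes no existing label. Hence
\begin{equation}\label{eq:cut}
\cX\text{ is the restriction of }\cU\text{ to the nodes of level at most }k+1.
\end{equation}
Let $\cM$ be the interpretation whose elements are the nodes of $\cU$ and in
which concept names and roles hold exactly as listed in $\cU^\flat$. The
individual names of $\cA$ denote themselves, and other names are interpreted
arbitrarily.

\begin{lemma}\label{lem:model}
Every model of $\cK$ satisfies $\cU$, and $\cM$ is a model of $\cK$.
\end{lemma}

\begin{proof}
Labels and branches are taken in $\cU$. For a node $x$, let $\cU_x$ consist of
the concept assertions about $x$ and the branches of its children. We first
show:
\begin{itemize}
\item[$(*)$] If $\cI\models\cT$ and $d\in C^\cI$ for all $C\in\Lab(x)$, then
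$x\mapsto d$ extends to an assignment that makes $\cU_x$ true in $\cI$.
\end{itemize}
A child $y$ of $x$ was created for some $\exists r.C\in\Lab(x)$. Send $y$ to an
$r$-successor of $d$ in $C^\cI$. This element belongs to every concept in
$\Lab(y)$, since that label arose from $\{C\}$ by the GCI$_V$- and
$\sqcap$-rules. Continuing down the tree gives $(*)$.

Now let $\cI\models\cK$. For each individual name $a$ of $\cA$, the element
$a^\cI$ belongs to every concept in $\Lab(a)$, since that label arose from
$\cA$ by the GCI$_I$- and $\sqcap$-rules. Apply $(*)$ at each such $a$. The
remaining assertions of $\cU$ are role assertions of $\cA$, so $\cI$ satisfies
$\cU$.

As $\cK$ has a model, it follows that no label contains $\bot$. Closure under
the $\sqcap$- and $\exists$-rules then shows, by induction on $D$, that
$D\in\Lab(x)$ implies $x\in D^\cM$. In particular $\cM\models\cA$.

Finally, let $C\sqsubseteq D\in\cT$ and $x\in C^\cM$. If $x$ is an individual
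name, apply \textbf{(P)} to the maps just constructed from $\cU$ into the
models of $\cK$. This gives $\cK\models C(x)$. If $x$ is a variable, then $x$
and its descendants form a set closed under role successors, and applying
\textbf{(P)} to the maps in $(*)$ gives
$\kb{\{E(x)\mid E\in\Lab(x)\}}\models C(x)$. In either case, closure under the
GCI rules yields $D\in\Lab(x)$, so $x\in D^\cM$. Hence $\cM\models\cT$. \qed
\end{proof}

\begin{lemma}\label{lem:power}
Let $\cG$ be a finite revision graph without redundant branches. Every
homomorphism $h:\cG\to\cG$ has a positive power equal to the identity.
\end{lemma}

\begin{proof}
The powers of a map on a finite set are eventually periodic. Taking for $n$ a
large multiple of the period, we get a homomorphism $e=h^n$ with $e\circ e=e$.
Thus every value of $e$ is a fixed point of $e$. Moreover, if $e$ fixes a
variable, it fixes its parent, because a variable has only one incoming
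assertion.

Suppose that $e$ moves some variable, and choose such a variable $y$ of least
level. Then $e$ fixes the parent of $y$, but it fixes neither $y$ nor any
descendant of $y$. So $y$ and its descendants are not values of $e$, which
means that $e(\cB_y)\subseteq\cG\setminus\cB_y$. Hence $\cB_y$ is redundant, a
contradiction. \qed
\end{proof}

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:iso}.}
If there are no individual names, both graphs are empty. Otherwise form
$\cX_i$, $\cU_i$ and $\cM_i$ from the run on $\cK_i$. By Lemma~\ref{lem:model},
$\cM_2$ is a model of $\cK_2$, hence of $\cK_1$, and so it satisfies $\cU_1$.
A satisfying assignment is a homomorphism $h:\cU_1^\flat\to\cU_2^\flat$.

The level rises by at most one along a role assertion, and $h$ fixes the
individual names. Therefore $\lev(h(x))\leq\lev(x)$ for every node $x$.
By~\eqref{eq:cut}, $h$ restricts to a homomorphism
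$\cX_1^\flat\to\cX_2^\flat$.

Each pruning step comes with a homomorphism $\cB_y\to\cG\setminus\cB_y$ fixing
the parent of $y$. Extended by the identity, it is a homomorphism
$\cG\to\cG\setminus\cB_y$. Composing, we obtain a homomorphism
\[
\sigma:\ \cG_1\subseteq\cX_1^\flat\longrightarrow\cX_2^\flat
\longrightarrow\cG_2,
\]
and by symmetry a homomorphism $\tau:\cG_2\to\cG_1$. By Lemma~\ref{lem:power},
there is an $n\geq1$ such that $(\tau\sigma)^n$ and $(\sigma\tau)^n$ are both
identities. Then the homomorphism $\tau(\sigma\tau)^{n-1}$ is inverse to
$\sigma$. So $\sigma$ renames variables bijectively and $\sigma(\cG_1)=\cG_2$.
\qed

\medskip
The theorems need one further lemma, on rolling.

\begin{lemma}\label{lem:roll}
A model of $\cT$ satisfies \textup{Rolling}$(\cH,\cT)$ if and only if it
satisfies $\cH^\circ$.
\end{lemma}

\begin{proof}
A childless variable $y$ occurs only in its incoming assertion $r(x,y)$ and in
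its concept assertions. Given a value for $x$, some value for $y$ makes these
true exactly when $(\exists r.C_y)(x)$ is true. This assertion is either added
or already follows from $\cT$ and assertions that are kept. So no round of the
procedure changes which models of $\cT$ satisfy the current set. \qed
\end{proof}

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:basic}.}
Only \textbf{R3}, for a pair returned in Step~2, needs an argument. The set
$\cG\setminus\cR$ contains no justification, so some model of $\cT$ satisfies
$(\cG\setminus\cR)\cup\cN$. By Lemma~\ref{lem:roll}, this model satisfies
$\cA''$. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
The two KBs $\kb{\cA_i\cup\cN_i}$ are equivalent. If they are consistent, both
runs stop in Step~1 and the claim holds. Otherwise both reach Step~2 and
compute graphs $\cG_1$ and $\cG_2$.

\emph{Case 1: $\cA_1$ and $\cA_2$ have the same individual names.}
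Take $\sigma$ from Proposition~\ref{prop:iso}. For every $\cH\subseteq\cG_1$,
the sets $\cH\cup\cN_1$ and $\sigma(\cH)\cup\cN_2$ are satisfied by the same
models of $\cT$. So $\sigma$ maps the justifications for $(\cG_1,\cN_1)$ onto
those for $(\cG_2,\cN_2)$, and $\cR_2=\sigma(\cR_1)$ is a repair. Also,
$\sigma$ renames $(\cG_1\setminus\cR_1)^\circ$ into
$(\cG_2\setminus\cR_2)^\circ$. By Lemma~\ref{lem:roll}, the solutions returned
with $\cR_1$ and $\cR_2$ are equivalent w.r.t.\ $\cT$.

\emph{Case 2: the individual names differ.}
We reduce to Case~1 by adding an assertion $\top(b)$ for each missing name $b$,
one at a time. So let $\kb{\cA}$ be consistent, let $b$ not occur in $\cA$, and
consider a run on $(\cT,\cA,\cN)$ with graph $\cG$. It suffices to find a run
on $(\cT,\cA\cup\{\top(b)\},\cN)$ with the same repairs and equivalent
solutions. Repeat the expansion and pruning steps of the given run, and in
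addition expand and prune a tree at $b$. No role assertion joins the two parts,
so neither affects the other. The resulting graph is $\cG\cup\cD$, where $\cD$
is a tree with root $b$ and variables of its own.

Every model $\cI$ of $\cT$ satisfies $\cD$. To see this, take the disjoint
union of $\cI$ and a model of $\kb{\cA}$, interpreting $b$ as in the former and
all other names as in the latter. The union is a model of
$\kb{\cA\cup\{\top(b)\}}$, so it satisfies $\cD$ by Lemma~\ref{lem:model}. The
assignment stays inside $\cI$, because every variable of $\cD$ is reachable
from $b$.

Consequently no justification meets $\cD$, and the justifications and repairs
are unchanged. By Lemma~\ref{lem:roll}, the solutions are unchanged up to
equivalence w.r.t.\ $\cT$. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:time}.}
There are at most $n$ individual names. Every node has at most $n$ concepts in
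its label, at most $n$ children, and level at most $k+1$. For fixed $k$, all
graphs and rolled-up concepts therefore have polynomial size. Consistency of an
$\EL$ KB and entailment of an assertion are decidable in polynomial
time~\cite{bbl}. Redundant branches can be found by trying all maps between
nodes, and justifications and repairs by trying all subsets of the graph. This
takes time $2^{p(n)}$ for some polynomial $p$. \qed

\begin{thebibliography}{13}

\bibitem{agm}
Alchourr\'on, C.E., G\"ardenfors, P., Makinson, D.: On the logic of theory
change: Partial meet contraction and revision functions. J. Symb. Log. 50(2),
510--530 (1985)

\bibitem{bbl}
Baader, F., Brandt, S., Lutz, C.: Pushing the $\mathcal{EL}$ envelope. In:
IJCAI 2005, pp. 364--369 (2005)

\bibitem{bkkn}
Baader, F., Koopmann, P., Kriegel, F., Nuradiansyah, A.: Computing optimal
repairs of quantified ABoxes w.r.t.\ static $\mathcal{EL}$ TBoxes. In: CADE-28.
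Springer (2021)

\bibitem{bw}
Baader, F., Wassermann, R.: Contractions based on optimal repairs. In: KR 2024
(2024)

\bibitem{csg}
Chang, L., Sattler, U., Gu, T.: Algorithm for adapting cases represented in a
tractable description logic. arXiv:1405.4180 (2014)

\bibitem{csgdl}
Chang, L., Sattler, U., Gu, T.: An ABox revision algorithm for the description
logic $\EL$. In: DL 2014. CEUR Workshop Proceedings, vol. 1193, pp. 459--470
(2014)

\bibitem{cojan}
Cojan, J., Lieber, J.: An algorithm for adapting cases represented in an
expressive description logic. In: ICCBR 2010. LNCS, vol. 6176, pp. 51--65.
Springer (2010)

\bibitem{fkmp}
Fagin, R., Kolaitis, P.G., Miller, R.J., Popa, L.: Data exchange: Semantics and
query answering. Theor. Comput. Sci. 336(1), 89--124 (2005)

\bibitem{fkp}
Fagin, R., Kolaitis, P.G., Popa, L.: Data exchange: Getting to the core. ACM
Trans. Database Syst. 30(1), 174--210 (2005)

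\bibitem{hell}
Hell, P., Ne\v{s}et\v{r}il, J.: The core of a graph. Discrete Math. 109,
117--126 (1992)

\bibitem{kuesters}
K\"usters, R.: Non-Standard Inferences in Description Logics. LNCS, vol. 2100.
Springer (2001)

\bibitem{lieber}
Lieber, J.: Application of the revision theory to adaptation in case-based
reasoning: The conservative adaptation. In: ICCBR 2007. LNCS, vol. 4626,
pp. 239--253. Springer (2007)

\bibitem{oos}
Oudshoorn, A., Ortiz, M., \v{S}imkus, M.: SHACL validation in the presence of
ontologies: Semantics and rewriting techniques. arXiv:2507.12286 (2025)

\end{thebibliography}
\end{document}
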